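# A Super-Exponential Batch Size Threshold for Deep Generative Quantile Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Generative Quantile Bayes trains a potential with a loss in which the convex conjugate is replaced by a maximum over a batch of $N$ source points. We prove lower bounds on $N$ that hold even when simulations are unlimited and the expected loss is minimized exactly over convex potentials. Suppose that the posterior is well conditioned, meaning that its concentration and entropy scales are comparable, and that its dimension $d$ satisfies $\sqrt d\,N^{-2/d}\to\infty$. Then the learned sampler puts almost all its mass on a convex set of vanishing posterior probability. Batches of size $d^{d/4}$, up to factors exponential in $d$, are therefore necessary. The threshold is sharp for isotropic Gaussian posteriors: if $d\to\infty$ and $\sqrt d\,N^{-2/d}\to c$, the credible set of level $\tau$ has limiting posterior probability $\Phi(\Phi^{-1}(\tau)-c/\sqrt2)$. Finally, in the Gaussian location model with $n$ observations, centering the summary statistics within each batch multiplies the credible radius by exactly $\sqrt{1+n/N}$, which limits support shrinkage.

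## 1 Introduction

This paper asks how far the guarantees for Deep Generative Quantile Bayes (DGQB; Kim, Zhai and Ročková, 2025) can be improved. DGQB samples a $d$-dimensional posterior by applying the gradient of a learned potential to a spherically uniform vector. The image of the ball of radius $\tau$ serves as a credible set of level $\tau$. Its authors prove that the sampler and the credible sets are consistent as the number $N$ of training triples grows. They also observe that the sets contract as the number $n$ of observations grows, and call this *support shrinkage*.

In the training algorithm, $N$ is the size of a batch that is simulated afresh at each iteration. It equals 128 in their Gaussian experiment. The loss, taken from Sun, Jiang and Yu (2022), computes a convex conjugate by maximizing over the $N$ source points of the batch. The expected loss therefore depends on $N$, and further iterations do not change it. We study its minimizer.

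The consistency proof of Kim et al. (2025, Appendix C.2) assumes that the true potential minimizes the expected loss. Zhai et al. (2026) obtain upper bounds for finite simulation budgets, under a hypothesis that the error made in approximating the objective is small. Korotin et al. (2021) found experimentally that a transport solver using a batch maximum deteriorates with the dimension, and attributed this to biased potentials. Our aim is to quantify that bias and find the batch size at which it disappears.

The following intuition predicts the answer. Among $N$ random directions, the one closest to a given vector has cosine about $\sqrt{1-N^{-2/d}}$ with it, so the loss should favor a sampler shrunk by this factor. A Gaussian posterior lies in a shell of relative width $d^{-1/2}$. The shrinkage then matters until $N^{-2/d}\approx d^{-1/2}$, that is, until $N\approx d^{d/4}$.

We make four contributions.

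1. For every well-conditioned posterior, the exact minimizer over convex potentials gives a sampler that is asymptotically singular to the posterior whenever $\sqrt d\,N^{-2/d}\to\infty$ (Theorem 6). When $\log N=o(d)$, the same holds for any convex potential whose loss is no larger than that of a point mass at the posterior mean (Theorem 4).
2. For each posterior with finite variance and entropy, we bound the Wasserstein error of the minimizer from below (Theorem 5). In a fixed dimension $d\ge3$, no such posterior is learned at rate $o(N^{-2/d})$.
3. For isotropic Gaussian posteriors, we find the limiting coverage and error throughout the critical window as $d\to\infty$ (Theorem 7). The threshold in the first contribution thus cannot be raised.
4. In the Gaussian location model, we identify the sampler learned by the affine DGQB architecture when summaries are mean-centered within the batch. Its radius levels off at order $N^{-1/2}$ as $n$ grows, for fixed $d$ and large $N$ (Theorem 8).

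Section 2 sets up the expected loss. Section 3 gives the general lower bounds, Section 4 treats the Gaussian model, and Section 5 concludes. All proofs are in Appendix B.

## 2 Quantile Learning with a Fixed Batch Size

Throughout, $d\ge3$, and $C$ denotes an absolute constant that may change from line to line.

### 2.1 Vector Quantiles and Credible Sets

Let $\mathcal U$ be the open unit ball of $\mathbb R^d$. The source variable is $U=r\phi\sim F_U$, where $r$ is uniform on $[0,1]$ and $\phi$ is independent and uniform on the unit sphere. Let $\mathcal C$ be the class of $F_U$-integrable convex functions $\psi:\mathcal U\to\mathbb R$.

For $\psi\in\mathcal C$, the conjugate $\psi^*(\theta)=\sup_{u\in\mathcal U}\{\theta^\top u-\psi(u)\}$ is finite, convex and 1-Lipschitz. We write $\mu_\psi$ for the law of the sampler $\nabla\psi(U)$. Its credible set of level $\tau$ is
$$C_\tau(\psi)=\bigcup_{\|u\|\le\tau}\partial\psi(u).$$

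Fix the data $x$ and let $\theta\sim\mu=\pi(\cdot\mid X=x)$ have finite variance. By Brenier's theorem and Kantorovich duality (Brenier, 1991; Chernozhukov et al., 2017),
$$V_\infty:=\min_{\psi\in\mathcal C}\{\mathbb E\psi(U)+\mathbb E\psi^*(\theta)\}\tag{2.1}$$
is attained at a potential $\psi_\infty$ with $\mu_{\psi_\infty}=\mu$. Its gradient is the vector quantile of the posterior.

### 2.2 The Expected Batch Loss

DGQB uses potentials $\psi(u,x)=\varphi(u)+b(u)^\top f(x)$, where $f(x)\in\mathbb R^q$ is a learned summary. Its loss on a batch $\{(\theta_i,X_i,U_i)\}_{i=1}^N$ is
$$\mathcal L_1=\sum_{i=1}^N\Big[\varphi(U_i)+\max_{j\le N}\{U_j^\top\theta_i-\varphi(U_j)-b(U_j)^\top f(X_i)\}\Big].\tag{2.2}$$
If $\mathbb Ef(X)=0$, then $N^{-1}\mathbb E\mathcal L_1$ is the average over $x$ of
$$L_N(\psi)=\mathbb E\psi(U)+\mathbb E\max_{j\le N}\{\theta^\top U_j-\psi(U_j)\},\tag{2.3}$$
evaluated at $\psi(\cdot,x)$. Here $\theta\sim\mu$ and $U_1,\dots,U_N\sim F_U$ are independent. The more general loss of Zhai et al. (2026, Section 2.1) has the same expectation.

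We first allow $\psi(\cdot,x)$ to be any element of $\mathcal C$, which removes all limits on network size and on $q$. The problem can then be solved separately for each $x$. We return to the affine architecture in Section 4.2. Put $V_N=\inf_{\mathcal C}L_N$.

**Lemma 1.**

1. The sequence $V_N$ is nondecreasing and concave, with $V_1=0$.
2. For $N\ge2$, the infimum is attained.
3. If $N\ge2$ and $\mu$ has full support, the minimizer is unique up to an additive constant.

For $N\ge2$, we write $\psi_N$ for any minimizer and $\hat\mu_N=\mu_{\psi_N}$ for the learned posterior.

## 3 Theoretical Studies

In this section $\mu$ has a density, finite variance and finite differential entropy $h(\mu)$. We use three measures of its scale:
$$\sigma^2=\frac{e^{2h(\mu)/d}}{2\pi e},\qquad s^2=\frac1d\,\mathbb E\|\theta-\mathbb E\theta\|^2,\qquad \omega^2=\sup_F\operatorname{Var}F(\theta).$$
The supremum is over convex 1-Lipschitz functions $F$. One always has $\sigma\le s\le\omega$, with equality for isotropic Gaussians.

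**Assumption 1 (Well-Conditioned Posterior).** $\omega\le K\sigma$.

If the negative log-density has Hessian between $\alpha I$ and $\beta I$, the Poincaré inequality gives $\omega^2\le1/\alpha$ and Stam's inequality gives $\sigma^2\ge1/\beta$. One can then take $K=\sqrt{\beta/\alpha}$. The assumption also holds, with $K$ independent of $d$, for i.i.d. bounded coordinates with a bounded density. This follows from the convex Poincaré inequality (Boucheron et al., 2013).

We measure error by the 1-Wasserstein distance $W_1\le W_2$ and by
$$D_{\rm cvx}(\mu,\nu)=\sup\{|\mu(\mathcal K)-\nu(\mathcal K)|:\mathcal K\text{ closed and convex}\}.$$
The latter is at most the total variation distance. Define the gap and the scaled increment of the optimal loss by
$$\Gamma_N=V_\infty-V_N,\qquad\Delta_N=N(V_N-V_{N-1}).$$

A gap in the optimal value does not by itself show that the minimizer is wrong. The next lemma makes that step. It uses a special property of the spherical uniform source: conditioning it on a smaller centered ball is the same as dilating it.

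**Lemma 2 (Dilation Inequality).** For $N\ge2$,
$$\mathbb E[U^\top\nabla\psi_N(U)]\le V_N+\Delta_N,\qquad W_1(\hat\mu_N,\mu)\ge\Gamma_N-\Delta_N .$$

**Lemma 3.** For $N\ge1$,
$$\Gamma_N\ge\frac{\sigma^2}{18s}\sqrt d\,N^{-2/d}.$$

Our first theorem does not require exact optimization.

**Theorem 4.** Under Assumption 1, every $\psi\in\mathcal C$ and $N\ge2$ satisfy
$$D_{\rm cvx}(\mu_\psi,\mu)\ge1-22Kd^{-1/4}\big(1+L_N(\psi)/\omega\big)^{1/2}.$$
In particular, if $L_N(\psi)$ is at most the loss of the point-mass potential $u\mapsto u^\top\mathbb E\theta$, then
$$D_{\rm cvx}(\mu_\psi,\mu)\ge1-CK\Big(\frac{\log N}{d}\Big)^{1/4}.$$

For fixed $K$ and $\log N=o(d)$, the loss therefore eventually prefers a point mass to the true posterior. For larger batches we consider the minimizer.

**Theorem 5.** The following hold without Assumption 1.

1. For every $N\ge2$,
$$W_1(\hat\mu_N,\mu)\ge\frac{\sigma^2}{18s}\sqrt d\,N^{-2/d}-Cs\min\Big\{\sqrt{\log N},\frac{\sqrt d}{\log N}\Big\}.$$
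2. If $s\le K\sigma$ and $d\ge d_0(K)$, then for all $2\le N\le d^{d/2}$,
$$W_1(\hat\mu_N,\mu)\ge\frac{\sigma}{20K}\sqrt d\,N^{-2/d}.$$
3. For fixed $d$ and $\mu$,
$$\limsup_{N\to\infty}N^{2/d}\,W_1(\hat\mu_N,\mu)\ge\Big(1-\frac2d\Big)\frac{\sigma^2\sqrt d}{18s}.$$

A large Wasserstein error could come from a small fraction of the draws. Our main theorem shows that, below the threshold, almost all draws are misplaced.

**Theorem 6.** Under Assumption 1, for $N\ge d^4$,
$$D_{\rm cvx}(\hat\mu_N,\mu)\ge1-CK^2N^{2/d}\Big(\frac1{\sqrt d}+\frac{\log d}{\log N}\Big).$$
Moreover, along any sequence of posteriors satisfying Assumption 1 with a fixed $K$, and any batch sizes $N\ge2$,
$$\sqrt d\,N^{-2/d}\to\infty\quad\Longrightarrow\quad D_{\rm cvx}(\hat\mu_N,\mu)\to1 .$$

The separating set is a sublevel set of $\psi_N^*$. Its learned probability tends to one and its posterior probability tends to zero.

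## 4 Gaussian Conjugate Model

### 4.1 The Critical Window

Let $\mu=\mathcal N(0,I_d)$. Other means and scales follow by equivariance. Write $\chi_d(\tau)$ for the $\tau$-quantile of $\|\theta\|$, which is the radius of the oracle credible set, and $\Phi$ for the standard normal distribution function. By Lemma 1, $\psi_N$ is radial. Hence $C_\tau(\psi_N)$ is a centered ball, whose radius we call $R_N(\tau)$.

**Theorem 7.** Let $\mu=\mathcal N(0,I_d)$ and fix $\tau\in(0,1)$.

1. For fixed $d$, $R_N(\tau)\to\chi_d(\tau)$ as $N\to\infty$.
2. If $d\to\infty$ and $\liminf d^{-1}\log N>0$, then
$$R_N(\tau)=\sqrt{1-N^{-2/d}}\;\chi_d(\tau)+o(1).$$
3. If $d\to\infty$, $N\ge2$ and $\sqrt d\,N^{-2/d}\to c\in[0,\infty]$, then
$$\mu\big(C_\tau(\psi_N)\big)\to\Phi\Big(\Phi^{-1}(\tau)-\frac c{\sqrt2}\Big),$$
$$D_{\rm cvx}(\hat\mu_N,\mu)\to2\Phi\Big(\frac c{\sqrt8}\Big)-1,\qquad W_1(\hat\mu_N,\mu)\to\frac c2 .$$

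Nominal coverage is thus reached asymptotically if and only if $N^{4/d}/d\to\infty$. The threshold in Theorem 6 is sharp, and Theorem 5 has the right order in the critical window.

### 4.2 Support Shrinkage

Let $\theta\sim\mathcal N(0,I_d)$ and $X=(x_1,\dots,x_n)$, with $x_i\mid\theta$ i.i.d. $\mathcal N(\theta,I_d)$. The posterior is $\mathcal N(\bar\theta(X),(n+1)^{-1}I_d)$, where $\bar\theta(X)=(n+1)^{-1}\sum_ix_i$. The affinity assumption of Kim et al. holds exactly, with $q=d$.

The loss (2.2) needs centered summaries, and DGQB obtains them by batch normalization. We compare two versions of (2.2), in which $f(X_i)$ is replaced by
$$Z_i=f(X_i)-\mathbb Ef(X)\quad\text{(population centering)}$$
or by
$$Z_i=f(X_i)-\frac1N\sum_{l=1}^Nf(X_l)\quad\text{(batch centering)}.$$
The second is the form stated by Zhai et al. (2026). We do not treat the further division by the batch standard deviation.

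**Theorem 8.** Let $N\ge2$ and $q\ge d$. In either version, minimize $\mathbb E\mathcal L_1$ over $\varphi\in\mathcal C$, continuous $F_U$-integrable $b$, and integrable $f$. Minimizers exist, and each satisfies, for almost every $(u,x)$,
$$\nabla_u\big[\varphi(u)+b(u)^\top\{f(x)-\mathbb Ef(X)\}\big]=\bar\theta(x)+\lambda\nabla\psi_N(u).$$
Here $\psi_N$ is the minimizer for $\mathcal N(0,I_d)$, and
$$\lambda^2=\frac1{n+1}\ \text{ under population centering},\qquad\lambda^2=\frac{1+n/N}{n+1}\ \text{ under batch centering}.$$

Under population centering, Theorem 7 therefore applies to the affine architecture, with no convexity imposed on $b^\top f$.

Under batch centering, $\lambda^2\ge1/N$ for every $n$. By Theorem 7(1), the credible radius is then at least $\chi_d(\tau)/(2\sqrt N)$ for all $n$, once $N\ge N_0(d,\tau)$. The oracle radius is $\chi_d(\tau)/\sqrt{n+1}$. For fixed $d$ and $N\to\infty$, the ratio of the two radii tends to one exactly when $n/N\to0$. Using an average of simulated summaries in place of $\mathbb Ef(X)$ at sampling time only translates the credible set.

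## 5 Concluding Remarks

The batch size limits DGQB in two ways that further iterations cannot repair. The batch maximum requires super-exponential batches for well-conditioned posteriors in high dimension. Batch centering requires batches much larger than the number of observations, already in the Gaussian location model. Neither effect contradicts consistency as $N\to\infty$ with $d$ and $n$ fixed. The constants in Theorems 4 and 6 are also too large to say anything about the two- and four-dimensional experiments of Kim et al.

Both effects come from the loss. Averaging its first term over all source–summary pairs, as in the general loss of Zhai et al. (2026), makes centering unnecessary. Computing the conjugate by concave maximization (Taghvaei and Jalali, 2019; Amos, 2023) restores the exact objective (2.1).

We have proved that batches above the threshold suffice only for isotropic Gaussians. Whether they suffice for every well-conditioned posterior is left open.

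# Appendix

## A Additional Literature Review

Conjugates restricted to a batch were used in generative modeling by Mallasto et al. (2019). Bellemare et al. (2017) and Fatras et al. (2020) study a different bias, which arises when a separate transport problem is solved on each batch. In (2.3), one potential serves all batches.

The factor $\sqrt{1-N^{-2/d}}$ is classical for random spherical codes (Shannon, 1959). It also appears in Gaussian transport under a mutual information constraint of $\log N$ (Bai et al., 2023). Lemma 3 adapts lower bounds for entropic transport based on Minty's change of variables (Carlier et al., 2023; Malamut and Sylvestre, 2023). Those results concern optimal values and couplings. To pass from the value of the batch loss to the law of its sampler, we use the dilation in Lemma 2, the increment bound in Lemma 9 and the cone perturbation in Section B.8.

## B Proof of Theorems

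Section B.1 collects standard facts and notation. Sections B.2–B.5 prove Lemmas 1–3 and Theorem 4. Section B.6 bounds the increments of the loss, and Sections B.7–B.10 prove Theorems 5–8.

### B.1 Standard Facts and Notation

We use the following facts.

* **(F1)** If $W$ is uniform on a ball and $S$ is concave, then $z\mapsto\mathbb P(S(W)\ge z)$ is log-concave. This is a consequence of the Brunn–Minkowski inequality.
* **(F2)** A coordinate $Y$ of $\phi$ satisfies $\mathbb Ee^{tY}\le e^{t^2/(2d)}$ and $\mathbb E|Y|\ge1/(C\sqrt d)$. For $0<y<1$,
$$\frac1{2d}\,y^{(d-1)/2}\le\mathbb P\big(Y\ge\sqrt{1-y}\big)\le y^{(d-1)/2}.$$
These bounds compare the cap with its base disc and with an enclosing sphere of radius $\sqrt y$.
* **(F3)** If $\theta\sim\mathcal N(0,I_d)$, then $\operatorname{Var}\|\theta\|\le1$ and $\chi_d(\tau)=\sqrt d+\Phi^{-1}(\tau)/\sqrt2+o(1)$ as $d\to\infty$.

Translating $\theta$ amounts to adding a linear function to $\psi$, and constants do not affect $L_N$. We therefore assume $\mathbb E\theta=0$ and, unless stated otherwise, $\psi(0)=0$. Write
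$$S(u)=\theta^\top u-\psi(u),\qquad M_N=\max_{j\le N}S(U_j),\qquad\bar\psi(r)=\mathbb E\psi(r\phi),\qquad B=\bar\psi(1-).$$
The function $\bar\psi$ is convex and nondecreasing, with $\bar\psi(0)=0$. At points of differentiability, put
$$T(u)=u^\top\nabla\psi(u)-\psi(u)=\psi^*(\nabla\psi(u))\ge0 .$$
By (2.1) and the sub-Gaussian bound in (F2),
$$\mathbb E\psi^*(\theta)\ge V_\infty-\mathbb E\psi(U),\qquad V_N\le L_N(0)\le s\min\{\sqrt{2\log N},\sqrt d\}.\tag{B.1}$$

### B.2 Proof of Lemma 1

Since $\mathbb E\theta^\top U=0$,
$$L_N(\psi)=\mathbb E\Big[M_N-\frac1N\sum_jS(U_j)\Big],$$
and the integrand is nonnegative. In particular, $L_1=0$ and $L_2=\frac12\mathbb E|S(U_1)-S(U_2)|$. The increments $L_{N+1}-L_N=\mathbb E(S(U_{N+1})-M_N)_+$ are nonnegative and nonincreasing. Taking an infimum preserves monotonicity and concavity, which proves (1).

For (2), take a minimizing sequence normalized by $\mathbb E\psi(U)=0$. Since $L_2\le L_N$, it is bounded in $L^1(F_U)$. Convex functions bounded in $L^1$ have a locally uniformly convergent subsequence. By Fatou's lemma, the limit is integrable and is a minimizer.

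For (3), suppose that continuous functions $\psi,\psi'$ almost surely have a common maximizing index in (2.3). This is a closed condition, so by full support it holds for all $(\theta,u_1,\dots,u_N)$. Take $u_2=\dots=u_N\ne u_1$. If $\psi(u_1)-\psi(u_2)\ne\psi'(u_1)-\psi'(u_2)$, we can choose $\theta^\top(u_1-u_2)$ strictly between these numbers, a contradiction. Hence $\psi-\psi'$ is constant. Two minimizers do have a common maximizing index almost surely, since otherwise their midpoint would have smaller loss. ∎

### B.3 Proof of Lemma 2

Let $\psi=\psi_N$ and $\lambda\in(0,1)$. Keep only the points with $r_j\le\lambda$. Their number $\nu$ is Binomial$(N,\lambda)$, and given $\nu$ they are i.i.d. copies of $\lambda U$. The function $u\mapsto\psi(\lambda u)/\lambda$ belongs to $\mathcal C$. Therefore, for $k\ge1$,
$$\mathbb E[M_N\mid\nu=k]\ge\lambda V_k-\mathbb E\psi(\lambda U).$$
On $\{\nu=0\}$, use $M_N\ge S(U_1)$. As $\lambda\uparrow1$,
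$$\mathbb E[S(U_1);\nu=0]=-(1-\lambda)^{N-1}\mathbb E[\psi(U);r>\lambda]=o(1-\lambda).$$
Also $\mathbb P(\nu=N-1)=N(1-\lambda)+o(1-\lambda)$ and $\mathbb P(\nu\le N-2)=o(1-\lambda)$. Since $V_N=\mathbb E\psi(U)+\mathbb EM_N$, we obtain
$$\mathbb E\psi(U)-\mathbb E\psi(\lambda U)\le(1-\lambda)(V_N+\Delta_N)+o(1-\lambda).$$
By convexity, $\{\psi(U)-\psi(\lambda U)\}/(1-\lambda)$ is at least $\psi(U)$ and increases to $U^\top\nabla\psi(U)$. Monotone convergence gives the first claim.

Since $\psi^*$ is 1-Lipschitz, (B.1) gives
$$W_1(\hat\mu_N,\mu)\ge\mathbb E\psi^*(\theta)-\mathbb ET(U)\ge V_\infty-\mathbb E[U^\top\nabla\psi(U)]\ge\Gamma_N-\Delta_N.\qquad∎$$

We record a consequence. Concavity and $V_1=0$ give $\Delta_N\le NV_N/(N-1)$. Since $\bar\psi'$ is nondecreasing,
$$B=\int_0^1\bar\psi'\,dr\le2\int_0^1r\bar\psi'\,dr=2\,\mathbb E[U^\top\nabla\psi(U)].$$
Thus, for $\psi=\psi_N$,
$$\Delta_N\le2V_N,\qquad B\le6V_N.\tag{B.2}$$

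### B.4 Proof of Lemma 3

Let $\mathcal E(u,\theta)=\psi_\infty(u)+\psi_\infty^*(\theta)-u^\top\theta$, and let $a,t,\epsilon>0$. For $z\in\mathbb R^d$, let $y$ minimize $\psi_\infty^*(y)+t\|y\|^2/2-z^\top y$. Then $P(z):=z-ty$ belongs to $\partial\psi_\infty^*(y)$, so
$$\psi_\infty^*(\theta)\ge\psi_\infty^*(y)+P(z)^\top(\theta-y),\qquad\psi_\infty(u)\ge u^\top y-\psi_\infty^*(y).$$
Adding these at $z=u+t\theta$ gives $\mathcal E(u,\theta)\ge\|u-P(z)\|^2/t$. Also $\|z\|^2\le2\|u\|^2+2t^2\|\theta\|^2$. Changing variables from $\theta$ to $z$ and integrating first in $u$,
$$\int_{\mathcal U}\int_{\mathbb R^d}e^{-\mathcal E/\epsilon-2a\|u\|^2-2at^2\|\theta\|^2}\,d\theta\,du\le t^{-d}(\pi t\epsilon)^{d/2}\Big(\frac\pi a\Big)^{d/2}=\Big(\frac{\pi^2\epsilon}{at}\Big)^{d/2}.\tag{B.3}$$

Let $p$ and $p_U$ be the densities of $\mu$ and $F_U$. Define
$$\psi(u)=\epsilon\log\int_{\mathbb R^d}e^{\{u^\top\theta-\psi_\infty^*(\theta)\}/\epsilon-2at^2\|\theta\|^2}d\theta,$$
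$$\gamma(\theta)=\psi_\infty^*(\theta)+\epsilon\{2at^2\|\theta\|^2+\log p(\theta)\}.$$
We do not normalize this $\psi$. It belongs to $\mathcal C$, and $\mathbb Ee^{\{S(u)-\gamma(\theta)\}/\epsilon}\le1$ for each $u$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
$$\mathbb EM_N\le\mathbb E\gamma(\theta)+\epsilon\log N .$$
Jensen's inequality and (B.3) also give
$$\mathbb E\big[\psi(U)-\psi_\infty(U)-\epsilon\{2a\|U\|^2+\log p_U(U)\}\big]\le\frac{\epsilon d}2\log\frac{\pi^2\epsilon}{at}.$$
Add the two inequalities, using $\mathbb E\|U\|^2=1/3$ and $\mathbb E\|\theta\|^2=ds^2$:
$$V_N\le V_\infty+\epsilon\Big[\log N-h(\mu)-h(F_U)+\frac{2a}3+2at^2ds^2+\frac d2\log\frac{\pi^2\epsilon}{at}\Big].$$

By Stirling's formula, the area $\mathcal A$ of the unit sphere is at least $e^{-1}(2\pi e/d)^{d/2}$. Hence
$$h(F_U)=\log\mathcal A-(d-1)\ge\frac d2\log\frac{2\pi}{ed}.$$
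Take $a=3d/8$ and $t=1/(s\sqrt{3d})$. The bracket is then at most
$$\frac d2\log\frac{2e\,s\sqrt d\,N^{2/d}\epsilon}{\sqrt3\,\sigma^2}.$$
Choose $\epsilon$ so that this logarithm equals $-1$. We obtain
$$\Gamma_N\ge\frac{\epsilon d}2=\frac{\sqrt3}{4e^2}\cdot\frac{\sigma^2}s\sqrt d\,N^{-2/d},$$
and $\sqrt3/(4e^2)>1/18$. ∎

### B.5 Proof of Theorem 4

Write $L=L_N(\psi)$. Bound $M_N$ below by the value of $S$ at whichever of $U_1,U_2$ has the smaller radius. This gives
$$L\ge\mathbb E\bar\psi(r)-\mathbb E\bar\psi(r_1\wedge r_2)=\int_0^1r(1-r)\bar\psi'(r)\,dr.\tag{B.4}$$
Since $\bar\psi'$ is nonnegative and nondecreasing, it follows for $\delta\in(0,1)$ that
$$\mathbb E\psi(U)=\int_0^1(1-r)\bar\psi'\,dr\le3L,\qquad\mathbb E[T(U);r\le1-\delta]\le\int_0^{1-\delta}r\bar\psi'\,dr\le\frac L\delta .$$

Put $\delta^2=(L+\omega)/V_\infty$. We claim that $D_{\rm cvx}(\mu_\psi,\mu)\ge1-5\delta$. We may assume $\delta^2\le1/12$, as the claim is otherwise trivial. Let $\mathcal K=\{\psi^*\le V_\infty/2\}$. Markov's inequality gives
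$$\mu_\psi(\mathcal K^c)\le\delta+\frac{2L}{\delta V_\infty}\le3\delta .$$
By (B.1), $\mathbb E\psi^*(\theta)\ge V_\infty-3L\ge3V_\infty/4$. Since $\mathbb E|\psi^*(\theta)-\mathbb E\psi^*(\theta)|\le\omega$, we get $\mu(\mathcal K)\le4\omega/V_\infty\le2\delta$. This proves the claim.

Lemma 3 with $N=1$ gives $V_\infty\ge\omega\sqrt d/(18K^2)$, and $5\sqrt{18}<22$. This proves the first assertion. The second follows from $L_N(0)\le\omega\sqrt{2\log N}$. ∎

### B.6 Increments of the Loss

Let $\psi\in\mathcal C$ have $B<\infty$. Choose $\xi\in\partial\psi(0)$, and put $\tilde\psi(u)=\psi(u)-\xi^\top u$ and $v=\theta-\xi$. Then $S(u)=v^\top u-\tilde\psi(u)$. The function $\tilde\psi$ is nonnegative and nondecreasing along rays. Writing $\tilde\psi(\phi)$ for its radial limit, we have $\tilde\psi(r\phi)\le r\tilde\psi(\phi)$ and $\mathbb E\tilde\psi(\phi)=B$.

Let $S_{(2)}$ be the second largest of $S(U_1),\dots,S(U_m)$. We have
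$$\mathbb E\|v\|\le C\sqrt d\,\{L_2(\psi)+B\},\qquad\mathbb E(-S_{(2)})_+\le\frac3m\{\mathbb E\|v\|+B\}.\tag{B.5}$$
The first bound follows from $2L_2(\psi)\ge\mathbb E|v^\top U|-B$ and (F2). For the second, apply $-S(r\phi)\le r\{\|v\|+\tilde\psi(\phi)\}$ to the two points of smallest radius. Their expected radii sum to $3/(m+1)$.

**Lemma 9.** For such $\psi$ and every $m\ge d^4$,
$$m\{L_m(\psi)-L_{m-1}(\psi)\}\le\frac{C\{L_{m-1}(\psi)+B\}}{\log m}.$$

*Proof.* Let $P_\rho$ be the uniform law on the centered ball of radius $\rho$, with expectation $\mathbb E_\rho$. Comparing radial densities shows that
$$F_U=\int P_\rho\,w(d\rho),\quad w=\frac{d-1}d\operatorname{Leb}_{[0,1]}+\frac1d\delta_1,\qquad F_U\ge\frac\rho dP_\rho .$$
Fix $\theta$ and $z\in\mathbb R$. Put $p(z)=F_U(S>z)$ and $p_\rho=P_\rho(S>z)$.

*Case $0<p_\rho\le m^{-1/2}$.* By (F1), $\bar F(y)=P_\rho(S\ge y)$ is log-concave. The variable $\bar F(S)$ stochastically dominates a uniform variable, so Jensen's inequality gives
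$$\log\bar F(\mathbb E_\rho S)\ge\mathbb E_\rho\log\bar F(S)\ge-1 .$$
As $\mathbb E_\rho S\ge-B$, we get $\log\bar F(-B)\ge-1$. Since $p_\rho>0$, the function $\bar F$ is continuous at $z$, and $\log\bar F(z)=\log p_\rho\le-\frac12\log m$. Because $m\ge81$, it follows that $z>-B$. By concavity, $\log\bar F$ decreases beyond $z$ at rate at least $\log m/\{4(z+B)\}$. Integrating the tail gives
$$\mathbb E_\rho(S-z)_+\le p_\rho\,\frac{4(z+B)_+}{\log m}.$$
This also holds when $p_\rho=0$.

*Case $p_\rho>m^{-1/2}$.* Here $\rho\le d\sqrt m\,p(z)$. Since $S\le\rho\|v\|$ on the ball of radius $\rho$,
$$\mathbb E_\rho(S-z)_+\le p_\rho\{(-z)_++d\sqrt m\,\|v\|p(z)\}.$$

Integrating both cases against $w$ yields
$$\int(S-z)_+\,dF_U\le p(z)\Big\{\frac{4(z+B)_+}{\log m}+(-z)_++d\sqrt m\,\|v\|p(z)\Big\}.$$
Now set $z=M_{m-1}$. Conditionally on $\theta$, exchangeability gives
$$m\,\mathbb E[p(M_{m-1})k(M_{m-1})]\le\mathbb Ek(S_{(2)})\quad\text{for functions }k\ge0,\qquad\mathbb Ep(M_{m-1})^2\le\frac2{m(m+1)}.$$
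Consequently,
$$m(L_m-L_{m-1})\le\frac{4\,\mathbb E(S_{(2)}+B)_+}{\log m}+\mathbb E(-S_{(2)})_++\frac{2d\,\mathbb E\|v\|}{\sqrt m}.$$
Since $\mathbb ES_{(2)}\le\mathbb EM_{m-1}\le L_{m-1}$, we have
$$\mathbb E(S_{(2)}+B)_+\le B+L_{m-1}+\mathbb E(-S_{(2)})_+ .$$
The lemma follows from (B.5) and $d^{3/2}m^{-1/2}\le m^{-1/8}\le C/\log m$. ∎

### B.7 Proof of Theorem 5

By (B.1) and (B.2), $\Delta_N\le2s\sqrt{2\log N}$. For $N<d^4$, this is at most $Cs\sqrt d/\log N$. For $N\ge d^4$, Lemma 9 applied to $\psi_{N-1}$ gives
$$\Delta_N\le N\{L_N(\psi_{N-1})-L_{N-1}(\psi_{N-1})\}\le\frac{CV_{N-1}}{\log N}.$$
Hence, for all $N\ge2$,
$$\Delta_N\le Cs\min\{\sqrt{\log N},\sqrt d/\log N\}.\tag{B.6}$$
Lemmas 2 and 3 now give (1).

For (2), consider the ratio of the second term in (1) to the first. If $\log N\le d$, the minimum in (B.6) is at most $d^{1/6}$, so the ratio is at most $CK^2d^{-1/3}$. Otherwise $y=(2/d)\log N$ lies in $[2,\log d]$, and the ratio is at most $CK^2e^y/(yd)\le CK^2/\log d$. For $d\ge d_0(K)$, it is at most $1/10$ in both cases.

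For (3), note that $\Gamma_m-\Delta_m=(m+1)\Gamma_m-m\Gamma_{m-1}$. The bounds of Lemma 2 therefore telescope:
$$\sum_{m=2}^NW_1(\hat\mu_m,\mu)\ge(N+1)\Gamma_N-2\Gamma_1\ge\frac{\sigma^2\sqrt d}{18s}N^{1-2/d}-2\Gamma_1 .$$
Since $\sum_{m\le N}m^{-2/d}\sim N^{1-2/d}/(1-2/d)\to\infty$, the claim follows. ∎

### B.8 Proof of Theorem 6

Let $N\ge d^4$, $\psi=\psi_N$ and $A=\mathbb EM_N=V_N-\mathbb E\psi(U)$. By (B.1) and Lemma 2,
$$\mathbb E\psi^*(\theta)\ge A+\Gamma_N,\qquad\mathbb ET(U)\le A+\Delta_N.\tag{B.7}$$
We show that $T(U)$ concentrates at $A$ on the scale
$$\eta=\omega\Big(1+\frac{\sqrt d\log d}{\log N}\Big).$$

**Step 1: a cone perturbation.** Let $M^\star=\max_{j\le N}\sup_{r<1}S(r\phi_j)$, so that $M^\star\ge M_N$. We claim that
$$\mathbb E(A-T(U))_+\le2\,\mathbb E(M^\star-M_N)+\mathbb E|M_N-A|.\tag{B.8}$$
This is trivial if $A\le0$. Otherwise, define
$$\psi_A(u)=\inf_{\|u\|<\lambda\le1}\{\lambda\psi(u/\lambda)-(1-\lambda)A\}.$$
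The expression in braces is jointly convex in $(u,\lambda)$, and $\xi^\top u-A\le\psi_A(u)\le\psi(u)$. Thus $\psi_A\in\mathcal C$. Moreover,
$$\theta^\top U_j-\psi_A(U_j)=\sup_\lambda\{\lambda S(U_j/\lambda)+(1-\lambda)A\}\le\max\{A,M^\star\}.$$
Since $L_N(\psi_A)\ge L_N(\psi)$, we obtain
$$\mathbb E(\psi-\psi_A)(U)\le\mathbb E(M^\star-A)_+\le\mathbb E(M^\star-M_N)+\tfrac12\mathbb E|M_N-A|.$$

Along almost every ray, $T(t\phi)$ is nondecreasing in $t$, and $\{\psi(t\phi)+A\}/t$ has derivative $\{T(t\phi)-A\}/t^2$. Therefore
$$(\psi-\psi_A)(r\phi)=r\int_r^1\frac{(A-T(t\phi))_+}{t^2}\,dt .$$
Integrating in $r$ and $\phi$ gives $\mathbb E(\psi-\psi_A)(U)=\frac12\mathbb E(A-T(U))_+$. This proves (B.8).

**Step 2: enlarging the batch.** Let $m=d^2N$. By (B.1) and (B.2), $L_N(\psi)+B\le7s\sqrt d$. By Lemma 9, passing from batch size $l-1$ to $l>N$ multiplies $L_{l-1}(\psi)+B$ by at most $1+C/(l\log N)$. Since $\log(m/N)=2\log d\le\log N$, this gives
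$$L_m(\psi)-L_N(\psi)\le C\eta,\qquad m\{L_{m+1}(\psi)-L_m(\psi)\}\le C\eta.\tag{B.9}$$

**Step 3: the last term of (B.8).** Let $M'_N$ be the maximum over an independent batch, with the same $\theta$. Then
$$\mathbb E|M_N-\mathbb E(M_N\mid\theta)|\le\mathbb E|M_N-M_N'|=2\{L_{2N}(\psi)-L_N(\psi)\}\le C\eta .$$
The function $\theta\mapsto\mathbb E(M_N\mid\theta)$ is convex and 1-Lipschitz, with mean $A$. Its mean absolute deviation is at most $\omega$. Hence $\mathbb E|M_N-A|\le C\eta$.

**Step 4: the first term of (B.8).** Put $\delta=d^{-2}$. For each $z\ge0$ and almost every $\phi$,
$$\delta\Big(\sup_{r<1}S(r\phi)-\delta\|v\|-z\Big)_+\le\int_0^1(S(r\phi)-z)_+\,dr.\tag{B.10}$$
Indeed, $S(r\phi)\le r\|v\|$. If the left side is positive, the supremum is therefore reached at some $r^*\in(\delta,1]$, possibly as a limit. On $[r^*-\delta,r^*)$, the function $S(r\phi)$ is within $\delta\|v\|$ of its supremum, because $\tilde\psi$ is nondecreasing along rays.

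For every $z$,
$$M^\star\le z+\delta\|v\|+\sum_{j\le N}\Big(\sup_{r<1}S(r\phi_j)-\delta\|v\|-z\Big)_+ .$$
Take $z=(M_m')_+$, computed from an independent batch of size $m=N/\delta$. By (B.10),
$$\mathbb EM^\star\le\mathbb E(M_m)_++\delta\,\mathbb E\|v\|+m\{L_{m+1}(\psi)-L_m(\psi)\}.$$
By (B.5), $\mathbb E\|v\|\le Csd$ and $\mathbb E(-M_m)_+\le Cs$. Together with (B.9), this gives $\mathbb E(M^\star-M_N)\le C\eta$.

**Step 5: separation.** Steps 1, 3 and 4, with (B.6) and (B.7), give
$$\mathbb E(T(U)-A)_+=\mathbb E(T(U)-A)+\mathbb E(A-T(U))_+\le C\eta .$$
Let $\mathcal K=\{\psi^*\le A+\Gamma_N/2\}$. Markov's inequality and (B.7) yield
$$\hat\mu_N(\mathcal K^c)\le\frac{C\eta}{\Gamma_N},\qquad\mu(\mathcal K)\le\frac{2\omega}{\Gamma_N}.$$
By Lemma 3, $\Gamma_N\ge\omega\sqrt d\,N^{-2/d}/(18K^2)$. This proves the first assertion.

Now suppose that $\sqrt d\,N^{-2/d}\to\infty$, so that $d\to\infty$. When $\log N\le\sqrt d$, Theorem 4 applies. When $\sqrt d<\log N\le d$, the error term just obtained is $O(\log d/\sqrt d)$. When $\log N>d$, it is $O(N^{2/d}/\sqrt d)$. In each range the distance tends to one. ∎

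### B.9 Proof of Theorem 7

Write $\psi_N(u)=g_N(\|u\|)$, where $g_N$ is convex and nondecreasing. Then $R_N(\tau)=g_N'(\tau)$, with derivatives taken from the right, and $g_N'$ is the quantile function of $\|\nabla\psi_N(U)\|$. We have
$$S(U_j)=\|\theta\|r_jY_j-g_N(r_j),$$
where the $Y_j$ are copies of $Y$ in (F2), and $\|\theta\|$, the $r_j$ and the $Y_j$ are independent.

**Step 1: reduction to one dimension.** Let $N\ge4$, $k\in(0,1)$ and $H\in\mathbb N$. Put $p=\mathbb P(Y\ge k)$ and $G=k\chi_d$. For convex nondecreasing $g$, define
$$g^*(y)=\sup_{0\le r<1}\{ry-g(r)\},\qquad\ell(g)=\int_0^1\{g(r)+g^*(G(r))\}\,dr .$$
The minimum of $\ell$ is $\ell_0=\int_0^1rG(r)\,dr$, attained when $g'=G$. Use this $g$ in $L_N$. Since $g^*$ is nondecreasing and 1-Lipschitz,
$$V_N\le\ell_0+\varepsilon_1,\qquad\varepsilon_1=\sqrt d\;\mathbb E\Big(\max_{j\le N}Y_j-k\Big)_+ .$$

For a lower bound, let $N/2\le m\le N$ and $g=g_m$. By (B.2), $B=g(1-)\le6\sqrt d$. Divide $[0,1]$ into $H$ equal intervals. Let $E$ be the event that each interval contains some $r_j$ with $j\le m$ and $Y_j\ge k$. This event is independent of $\|\theta\|$, and $\mathbb P(E^c)\le He^{-Np/(2H)}$.

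On $E$, every $r\ge1/H$ has such a radius in $[r-2/H,r]$. For $r<1/H$, the point in the first interval has $S(U_j)\ge-g(1/H)\ge-B/H$. Hence, on $E$,
$$M_m\ge g^*(k\|\theta\|)-(2\|\theta\|+B)/H .$$
On $E^c$, we still have $M_m\ge-\|\theta\|-B\ge g^*(k\|\theta\|)-(2\|\theta\|+B)$. Thus
$$V_m\ge\ell(g_m)-\varepsilon_2,\qquad\varepsilon_2=8\sqrt d\,\big(H^{-1}+He^{-Np/(2H)}\big).$$

Let $\varepsilon=\varepsilon_1+\varepsilon_2$. We have $\ell(g_N)\le\ell_0+\varepsilon$ and $V_N-V_{\lceil N/2\rceil}\le\varepsilon$. Concavity gives $\Delta_N\le3\varepsilon$, so Lemma 2 yields
$$\int_0^1r\{g_N'(r)-G(r)\}\,dr\le4\varepsilon.\tag{B.11}$$

The excess $\ell(g_N)-\ell_0$ is the integral of $g_N(r)+g_N^*(G(r))-rG(r)$. This integrand is nonnegative, and it is at least $(r-\tau)\{g_N'(\tau)-G(r)\}$. Integrating over $[\tau-\beta,\tau]$ and over $[\tau,\tau+\beta]$ gives
$$G(\tau-\beta)-\frac{2\varepsilon}{\beta^2}\le g_N'(\tau)\le G(\tau+\beta)+\frac{2\varepsilon}{\beta^2}.\tag{B.12}$$
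Each inequality holds for all $\tau\in(0,1)$ and $\beta>0$ for which its argument of $G$ lies in $(0,1)$.

**Step 2: the radius.** For fixed $d$, let $k\to1$ and $H\to\infty$ slowly enough as $N\to\infty$. Then $\varepsilon\to0$, and (B.12) proves (1).

For (2), put
$$y=N^{-2/d},\qquad y_\pm=(d^{\pm5}/N)^{2/(d-1)},\qquad k=\sqrt{1-y_+},\qquad H=d^2 .$$
By assumption, $y$ is bounded away from one. Direct expansion gives $y_+-y_-=O(y\log d/d)$ and $y_+-y=O(\log d/d)$. By (F2),
$$Np\ge d^4/2,\qquad\mathbb P\Big(\max_jY_j>\sqrt{1-y_-}\Big)\le d^{-5}.$$
It follows that
$$\varepsilon=O\Big(\frac{y\log d}{\sqrt d}+d^{-3/2}\Big),\qquad k=\sqrt{1-y}+O\Big(\frac{\log d}d\Big).\tag{B.13}$$
Apply (B.12) and (F3), letting first $d\to\infty$ and then $\beta\to0$. This proves (2).

**Step 3: the case $c=\infty$.** Both laws are spherically symmetric, so coupling their directions and ordering their norms gives
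$$W_1(\hat\mu_N,\mu)=\int_0^1|g_N'-\chi_d|\,dr .$$
Passing to subsequences, we may assume that either (2) applies or $\log N=o(d)$. In the second case, (B.4) and (B.1) give $g_N'(\tau)=O(\sqrt{\log N})=o(\sqrt d)$. In both cases $g_N'(\tau)-\sqrt d\to-\infty$ for every $\tau$.

The ball $C_\tau(\psi_N)$ therefore has posterior probability tending to zero, while its learned probability is at least $\tau$. This gives the first two limits. Fatou's lemma gives the third.

**Step 4: coverage and convex distance for $c<\infty$.** By (2) and (F3),
$$g_N'(\tau)-\sqrt d\to\Phi^{-1}(\tau)/\sqrt2-c/2 .$$
Thus the norm minus $\sqrt d$ converges in law to $\mathcal N(-c/2,1/2)$ under $\hat\mu_N$, and to $\mathcal N(0,1/2)$ under $\mu$. The distribution functions converge uniformly, which gives the coverage formula.

A convex set meets each ray from the origin in an interval. Hence $\limsup D_{\rm cvx}$ is at most the total variation distance between these two normal laws, namely $2\Phi(c/\sqrt8)-1$. The ball of radius $\sqrt d-c/4$ attains this value in the limit.

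**Step 5: Wasserstein distance for $c<\infty$.** Here (B.13) gives $\varepsilon=O(\log d/d)$. Since
$$\int_0^1(\chi_d-G)\,dr=(1-k)\mathbb E\|\theta\|\to c/2,$$
it suffices to show that $\int_0^1|g_N'-G|\,dr\to0$. Let $\bar G=\int_0^1G\,dr\le\sqrt d$. By (F3), $\int_I|G-\bar G|\,dr\le|I|^{1/2}$ for every interval $I$.

Fix $\beta\in(0,1/2)$. By (B.12) and $g_N'\ge0$,
$$(G-g_N')_+(r)\le G(r)-G((1-\beta)r)+\min\Big\{G(r),\frac{2\varepsilon}{\beta^2r^2}\Big\}.$$
The difference on the right has integral at most $2\sqrt\beta$. Splitting at $r=d^{-3/4}$, the minimum has integral at most $d^{-1/4}+2\varepsilon d^{3/4}/\beta^2=o(1)$. As $\beta$ is arbitrary, $\int_0^1(G-g_N')_+\,dr\to0$.

For the positive part, (B.12) and (B.11) give
$$\int_0^{1/2}(g_N'-G)_+\,dr\le2\sqrt\beta+\frac{\varepsilon}{\beta^2},\qquad\int_{1/2}^1(g_N'-G)_+\,dr\le8\varepsilon+2\int_0^1(G-g_N')_+\,dr .$$
Letting $d\to\infty$ and then $\beta\to0$ completes the proof. ∎

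### B.10 Proof of Theorem 8

Write $\theta_1=\bar\theta(X_1)+\zeta$. The variable $\zeta\sim\mathcal N(0,(n+1)^{-1}I_d)$ is independent of all the $X_i$ and $U_j$, and $\bar\theta(X_i)\sim\mathcal N(0,\frac n{n+1}I_d)$.

Set $\eta=0$ under population centering and $\eta=N^{-1}\sum_i\bar\theta(X_i)$ under batch centering. In both cases $\zeta+\eta\sim\mathcal N(0,\lambda^2I_d)$. Define
$$a(u)=u^\top\{\bar\theta(X_1)-\eta\}-b(u)^\top Z_1 .$$
By exchangeability,
$$N^{-1}\mathbb E\mathcal L_1=\mathbb E\varphi(U)+\mathbb E\max_{j\le N}\{U_j^\top(\zeta+\eta)-\varphi(U_j)+a(U_j)\}.$$

We have $\mathbb E[a(u)\mid\eta]=0$. Under population centering this is immediate. Under batch centering it holds because $\eta$ is symmetric in the $X_i$, and both $\bar\theta(X_i)-\eta$ and $Z_i$ sum to zero over $i$.

Let $J$ be the first index maximizing $U_j^\top(\zeta+\eta)-\varphi(U_j)$. It is a function of $(\zeta,\eta,U_1,\dots,U_N)$, so $\mathbb Ea(U_J)=0$. Evaluating the maximum at $J$ shows that $N^{-1}\mathbb E\mathcal L_1$ is at least the loss (2.3) of $\varphi$ for the target $\mathcal N(0,\lambda^2I_d)$.

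Equality holds for $f=\bar\theta$ and $b(u)=u$, padded with zeros if $q>d$, since then $a\equiv0$. Hence minimizers exist. By Lemma 1, each has $\varphi=\lambda\psi_N$ up to a constant.

At a minimizer, $J$ must almost surely also maximize the expression that includes $a$. Condition on $X_1,\dots,X_N$. Since $\zeta$ has full support, the argument for Lemma 1(3) applies to $\varphi$ and $\varphi-a$, and shows that $a$ is constant in $u$. That is,
$$\{b(u)-b(0)\}^\top Z_1=u^\top\{\bar\theta(X_1)-\eta\}.$$
Take expectations given $X_1$. Under batch centering a factor $1-1/N$ appears on both sides and cancels. In both cases,
$$\{b(u)-b(0)\}^\top\{f(X_1)-\mathbb Ef(X)\}=u^\top\bar\theta(X_1).$$
Adding $\varphi$ and differentiating in $u$ proves the theorem. ∎
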